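# Signed solutions of the basic adjoint relationship: A sharp continuity threshold for nondegenerate diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probability measure that satisfies the basic adjoint relationship of a diffusion process is stationary. He and Dai conjectured that the same is true of a signed measure of mass one, and their convergence result for a finite element algorithm assumes this conjecture. We study nonexplosive diffusions on $\mathbb R^d$, $d\ge2$, with continuous drift and continuous positive definite covariance, under an integrability condition at infinity. Suppose that the relative oscillation of the covariance over distance $\varepsilon$ is asymptotically at most $\kappa/\log(1/\varepsilon)$. We identify a constant $\kappa_d$, with $\kappa_2=\pi/\sqrt2$, such that the conjectured statement holds for $\kappa<\kappa_d$ and can fail for $\kappa=\kappa_d$. If the negative part of the measure is locally in $L\log^\gamma L$, the threshold becomes exactly $(1+\gamma)\kappa_d$. If it is locally in $L^q$ for some $q>1$, continuity of the covariance suffices. As a consequence, the algorithm converges for every locally bounded reference density against which the coefficients are square integrable.

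## 1. Introduction

This paper concerns the equation from which the stationary distribution of a multidimensional diffusion process is computed. Such processes are used to model queues with many servers, and their stationary distributions are rarely explicit. One therefore turns to the *basic adjoint relationship* (BAR), which says that $\int\mathcal Gf\,d\pi=0$ for the generator $\mathcal G$ and all test functions $f$. By a theorem of Echeverría (1982), a probability measure that solves the BAR is stationary. A numerical method that treats the BAR as a linear equation, however, has no control over the sign of its solution.

He and Dai (2011), building on Dai and Harrison (1992), solve the BAR by a finite element method in a Hilbert space weighted by a reference density. Their Theorem 1 is Echeverría's theorem for uniformly elliptic diffusions with Lipschitz coefficients. Their Conjecture 2 extends it to signed measures of mass one, and their convergence result, Proposition 1, is conditional on that conjecture.

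We determine how much regularity of the covariance matrix $\Sigma$ the signed version requires. The critical modulus of continuity is $\kappa_d/\log(1/\varepsilon)$, where $\kappa_d$ is given by a finite-dimensional extremal problem. Below this threshold, every signed solution that is suitably integrable at infinity is a multiple of the stationary distribution. At the threshold, there is a diffusion with a unique stationary distribution whose BAR also has a solution that changes sign. Between Echeverría's theorem and the conjecture lies a scale of statements in which only the *negative part* of the solution is restricted. We find the exact threshold when this part is locally in $L\log^\gamma L$.

Two observations drive the proofs. First, by mollifying the solution of a slightly nonlinear elliptic equation, we obtain test functions whose error has one sign. Only the negative part of the measure is then relevant. Second, the growth of their second derivatives across scales obeys an exact identity involving spherical harmonics of degree two. This identity gives the constant $\kappa_d$ in both the positive result and the counterexample.

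The sign problem was posed by Dai and Dieker (2011) for reflecting Brownian motions and piecewise Ornstein–Uhlenbeck processes. Lu and Zhu (2026) solved it for stable Harrison–Reiman reflecting Brownian motions. Like them, we pass from a resolvent identity to the Jordan decomposition. Without a boundary, the BAR is the stationary Fokker–Planck–Kolmogorov equation, whose signed solutions are studied for Sobolev $\Sigma$ in Bogachev et al. (2015). Solutions are known to be continuous when $\Sigma$ is Dini continuous (Sjögren, 1975; Bogachev and Shaposhnikov, 2017). This was extended to Dini mean oscillation by Dong, Escauriaza and Kim (2018) and Bogachev, Röckner and Shaposhnikov (2023). Given such regularity, the conjecture follows by fairly standard arguments, so we do not claim those cases as new. Our contributions are the sharp thresholds beyond the Dini class, the one-sided hypothesis, and the counterexamples.

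Bogachev, Röckner and Shaposhnikov (2023, Section 1) ask how the integrability of solutions depends on the modulus of continuity of $\Sigma$. They also recall that solutions lie in every $L^q_{\rm loc}$ when $\Sigma$ has vanishing mean oscillation. Our examples show that this statement cannot be applied to sign-changing solutions that are merely integrable.

The closest examples we know are the pathological solutions of Jin, Maz'ya and Van Schaftingen (2009) for divergence form equations and of Escauriaza and Montaner (2017) for nondivergence form equations. Several of our tools are also borrowed. Regularity by duality is used by Brezis (2008), and the iteration over scales is that of Campanato (1965). The reduction to a differential equation in the logarithm of the radius appears in Maz'ya and McOwen (2007). Producing smooth subsolutions by perturbing the coefficients and then mollifying is an idea of Krylov (2000).

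Section 2 states the main theorems. The positive result is proved in Section 3 and the counterexample is built in Section 4. Section 5 treats the algorithm, and Section 6 contains concluding remarks. Propositions 1 and 2 are proved in the appendix.

### Notation

A prime on a vector or matrix denotes the transpose. For matrices, $M:N=\operatorname{tr}(M'N)$ and $|M|=(M:M)^{1/2}$. Let $\mathcal N$ be the set of symmetric $d\times d$ matrices with $\operatorname{tr}N=0$ and $|N|=1$. The unit sphere $S$ carries the uniform probability measure $d\theta$, and $Y_N(\theta)=\theta'N\theta$.

The open ball of radius $\rho$ about the origin is $B_\rho$, and $[h]_\rho$ is the root mean square of $|h|$ over $B_\rho$. We fix a nonnegative smooth mollifier $\eta_\varepsilon$ supported in $B_\varepsilon$. The class $C_b^2$ consists of the $C^2$ functions with bounded first and second derivatives.

The Jordan decomposition of a signed measure is $\pi=\pi^+-\pi^-$, and $|\pi|=\pi^++\pi^-$. A measure is *locally in $L^q$*, or *locally in $L\log^\gamma L$*, if it has a density $g$ for which $|g|^q$, or $|g|\log^\gamma(e+|g|)$, is locally integrable. Constants $C$ may change from line to line. We cite Gilbarg and Trudinger (2001) as GT.

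## 2. Diffusion processes and signed solutions

Throughout, $d\ge2$, the drift $b:\mathbb R^d\to\mathbb R^d$ is continuous, and $\Sigma$ is continuous and symmetric positive definite at every point. Let $X$ be the diffusion process with generator
$$
\mathcal Gf=b'\nabla f+\tfrac12\Sigma:D^2f. \tag{2.1}
$$
We assume that $X$ does not explode. It is unique in law, strong Feller and irreducible (Stroock and Varadhan, 1979). Hence it has at most one stationary distribution (Da Prato and Zabczyk, 1996, Chapter 4). We do not assume that one exists.

We consider finite signed measures $\pi$ that satisfy
$$
\int\mathcal Gf\,d\pi=0\qquad\text{for all }f\in C_c^\infty(\mathbb R^d) \tag{2.2}
$$
and
$$
\int\Big(\frac{|b(x)|}{1+|x|}+\frac{|\Sigma(x)|}{1+|x|^2}\Big)\,|\pi|(dx)<\infty. \tag{2.3}
$$
Condition (2.3) is automatic when $b$ and $\Sigma^{1/2}$ grow at most linearly, as they do in He and Dai (2011). Every stationary distribution satisfies (2.2). We use the converse in the following form.

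**Theorem 1** (Echeverría). *A probability measure that satisfies (2.2) and (2.3) is a stationary distribution of $X$.*

See Ethier and Kurtz (1986, Theorem 4.9.17). The stated form also follows from uniqueness in law and the superposition principle of Bogachev, Röckner and Shaposhnikov (2021, Theorem 1.1), applied to a solution that is constant in time.

We measure the roughness of $\Sigma$ by
$$
\kappa(\Sigma)=\sup_{R>0}\ \limsup_{\varepsilon\downarrow0}\ \log\frac1\varepsilon\ \sup_{\substack{x,y\in B_R\\|x-y|\le\varepsilon}}\big|\Sigma(x)^{-1/2}\Sigma(y)\Sigma(x)^{-1/2}-I\big|. \tag{2.4}
$$
If $\Sigma$ is locally Lipschitz, or just locally Dini continuous, then $\kappa(\Sigma)=0$. The critical constant $\kappa_d$ is defined by
$$
\frac2{\kappa_d}=d\max_{N\in\mathcal N}\int_S|Y_N|\,d\theta=\max_{N\in\mathcal N}\mathbb E|\xi'N\xi|, \tag{2.5}
$$
where $\xi$ is a standard normal vector. For $d=2$, every $Y_N$ is a rotation of $2^{-1/2}\cos2\phi$, which gives $\kappa_2=\pi/\sqrt2$. Since $\mathbb E(\xi'N\xi)^2=2$ and the maximum is nondecreasing in $d$, we have $\sqrt2\le\kappa_d\le\kappa_2$.

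**Theorem 2.** *Let $\pi$ be a nonzero finite signed measure that satisfies (2.2) and (2.3). Assume one of the following.*

*(a) $\kappa(\Sigma)<\kappa_d$.*

*(b) For some $\gamma>0$, $\kappa(\Sigma)<(1+\gamma)\kappa_d$ and $\pi^-$ is locally in $L\log^\gamma L$.*

*(c) For some $q>1$, $\pi^-$ is locally in $L^q$.*

*Then $X$ has a stationary distribution, and $\pi$ is a constant multiple of it.*

Part (a) contains the conjecture of He and Dai, and part (c) extends Theorem 1. The strict inequalities in (a) and (b) cannot be relaxed.

**Theorem 3.** *Let $d\ge2$ and $\gamma\ge0$. There are a bounded smooth $b$ and a bounded, continuous, uniformly elliptic $\Sigma$, smooth away from the origin, with the following properties.*

*(i) $\kappa(\Sigma)=(1+\gamma)\kappa_d$, and $X$ has a unique stationary distribution.*

*(ii) There is a finite signed measure $\pi$, locally in $L\log^\gamma L$, such that $\pi(\mathbb R^d)=1$, $\pi^-\ne0$, and $\int\mathcal Gf\,d\pi=0$ for all $f\in C_b^2$.*

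The proofs use four standard facts. In (E1) and (E2), $U$ is a ball and $1<p<\infty$. The operator $L$ has continuous uniformly elliptic leading coefficients on $\bar U$, bounded lower-order coefficients, and a nonpositive zero-order coefficient.

- **(E1)** $L$ is an isomorphism from $W^{2,p}(U)\cap W_0^{1,p}(U)$ onto $L^p(U)$ (GT, Theorem 9.15 and Lemma 9.17).
- **(E2)** For $U_1\Subset U$, $\|u\|_{W^{2,p}(U_1)}\le C(\|u\|_{L^p(U)}+\|Lu\|_{L^p(U)})$ (GT, Theorem 9.11).
- **(E3)** There is $\vartheta<1$ such that $\operatorname{osc}_{B_2}u\le\vartheta\operatorname{osc}_{B_4}u+C\|\mathcal Gu\|_{L^d(B_4)}$ for $u\in W^{2,d}(B_4)$. This follows from the weak Harnack inequality (GT, Theorem 9.22) for $\sup u-u$ and $u-\inf u$.
- **(E4)** Let $\mathcal Th$ be the Hessian of the Newtonian potential of $h$. Then $\|\mathcal Th\|_{L^2}=\|h\|_{L^2}$, and $\|\mathcal Th\|_{L^s}\le C_ds\|h\|_{L^s}$ for $s\ge2$ (GT, Theorem 9.9; Stein, 1970, Section II.6.2).

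## 3. Signed solutions below the threshold

We first show that the measure in Theorem 2 is locally in $L^q$ for some $q>1$. We then show that $|\pi|$ solves the BAR.

### 3.1. Second derivatives across scales

For $u\in W^{2,2}(B_\rho)$, let $M(\rho)$ be the mean of $D^2u$ over $B_\rho$, and put $\Phi(\rho)=[D^2u-M(\rho)]_\rho$. For $0<\tau<1$ and $N\in\mathcal N$, set
$$
\Lambda_\rho^N(h)=d\int_{\tau\rho}^\rho\int_SY_N(\theta)h(s\theta)\,d\theta\,\frac{ds}s.
$$

**Proposition 1.** *There are $\tau\in(0,1/2)$ and $C$, depending only on $d$, such that for all $u\in W^{2,2}(B_\rho)$, $c\in\mathbb R$ and $N\in\mathcal N$,*
$$
\Phi(\tau\rho)\le\tfrac14\Phi(\rho)+C[\Delta u-c]_\rho, \tag{3.1}
$$
$$
N:\big(M(\tau\rho)-M(\rho)\big)=-\Lambda_\rho^N(\Delta u). \tag{3.2}
$$

We fix this $\tau$ and write $\ell=\log(1/\tau)$. Since $Y_N$ has mean zero, the Cauchy–Schwarz inequality and (2.5) give
$$
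\Lambda_\rho^N(1)=0,\qquad|\Lambda_\rho^N(h)|\le C[h]_\rho,\qquad|\Lambda_\rho^N(h)|\le\frac{2\ell}{\kappa_d}\|h\|_{L^\infty(B_\rho)}. \tag{3.3}
$$

Now fix a ball $U$, an exponent $p>d$, and $F\in C^\infty(\bar U)$. For small $\varepsilon>0$, put
$$
T=\log(1/\varepsilon),\qquad\delta=\sup\{|\Sigma(x)-\Sigma(y)|:x,y\in U,\ |x-y|\le\varepsilon\}.
$$
Then $\delta\to0$ as $\varepsilon\downarrow0$, and $\delta\le C/T$ if $\kappa(\Sigma)<\infty$. Our test functions come from the equation
$$
\Sigma:D^2u_\varepsilon-\delta|D^2u_\varepsilon|=F\quad\text{in }U,\qquad u_\varepsilon=0\quad\text{on }\partial U. \tag{3.4}
$$
By (E1) and the contraction principle, (3.4) has a solution in $W^{2,p}(U)$ for small $\varepsilon$. It satisfies
$$
\|u_\varepsilon\|_{C^1(\bar U)}+\|u_\varepsilon\|_{W^{2,p}(U)}\le C\|F\|_{L^p(U)}, \tag{3.5}
$$
with $C$ independent of $\varepsilon$ and $F$.

**Proposition 2.** *Suppose that $\kappa(\Sigma)<\infty$. Let $a>\kappa(\Sigma)/\kappa_d$, let $K\subset U$ be compact, and put $h_\varepsilon=\eta_\varepsilon*|D^2u_\varepsilon|$. For small $\varepsilon$,*
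$$
\sup_Kh_\varepsilon\le CT^a.
$$
*If $a\ge1$, then also $\|h_\varepsilon\|_{L^s(K)}\le C\min(s,T)^a$ for all $s\ge2$. The constants may depend on $F$, but not on $\varepsilon$ or $s$.*

### 3.2. Local integrability

**Proposition 3.** *A finite signed measure that satisfies (2.2) and one of (a), (b), (c) is locally in $L^q$ for some $q>1$.*

*Proof.* Fix $p>d$. In case (c), take $p$ so large that $\pi^-$ is locally in $L^{p/(p-1)}$. Let $U$ be any ball, let $0\le\psi\in C_c^\infty(U)$, and put $K=\operatorname{supp}\psi$. Given $F\in C^\infty(\bar U)$, set
$$
v_\varepsilon=\eta_\varepsilon*u_\varepsilon,\qquad e_\varepsilon=\Sigma:D^2v_\varepsilon-\eta_\varepsilon*F
$$
near $K$. By (3.4),
$$
e_\varepsilon(x)=\int\eta_\varepsilon(x-y)\Big((\Sigma(x)-\Sigma(y)):D^2u_\varepsilon(y)+\delta|D^2u_\varepsilon(y)|\Big)\,dy.
$$
The definition of $\delta$ therefore gives $0\le e_\varepsilon\le2\delta h_\varepsilon$ on $K$.

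Apply (2.2) to $\psi v_\varepsilon$. Every term except $\frac12\psi\,\Sigma:D^2v_\varepsilon$ is controlled by the $C^1$ bound in (3.5). Since $e_\varepsilon\ge0$, we obtain
$$
\int\psi\,(\eta_\varepsilon*F)\,d\pi\le C\|F\|_{L^p(U)}+2\delta\int\psi h_\varepsilon\,d\pi^-, \tag{3.6}
$$
with $C$ independent of $F$ and $\varepsilon$. We claim that the last term tends to zero for each fixed $F$.

In case (c), this follows from $\delta\to0$, (3.5) and Hölder's inequality. In case (a), choose $\kappa(\Sigma)/\kappa_d<a<1$. Proposition 2 gives $\delta\sup_Kh_\varepsilon\le CT^{a-1}\to0$.

In case (b), choose $\max\{1,\kappa(\Sigma)/\kappa_d\}<a<1+\gamma$, and let $g$ be the density of $\pi^-$. For $j\ge1$ and $s=2^j$, put
$$
K_j=\{x\in K:s/2\le\log(e+g(x))<s\}.
$$
On $K_j$ we have $g\le e^s$, and $\int_{K_j}g\le Cs^{-\gamma}$. Hence
$$
\|g\|_{L^{s/(s-1)}(K_j)}\le e\,(Cs^{-\gamma})^{1-1/s}\le Cs^{-\gamma}.
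$$
Hölder's inequality and Proposition 2 yield
$$
\delta\int_Kh_\varepsilon\,d\pi^-\le C\sum_{j\ge1}2^{-j\gamma}\,\frac{\min(2^j,T)^a}T.
$$
Each summand tends to zero as $T\to\infty$ and is at most $2^{-j(1+\gamma-a)}$. The claim follows by dominated convergence.

Letting $\varepsilon\downarrow0$ in (3.6), for both $F$ and $-F$, gives $|\int\psi F\,d\pi|\le C\|F\|_{L^p(U)}$. By duality, $\psi\pi$ has a density in $L^{p/(p-1)}$. ∎

### 3.3. Stationarity

**Proposition 4.** *If a finite signed measure $\pi$ satisfies (2.2) and (2.3) and is locally in $L^q$ for some $q>1$, then $|\pi|$ satisfies (2.2).*

*Proof.* Fix $p>\max\{d,q/(q-1)\}$. By mollification, (2.2) extends to compactly supported functions in $W^{2,p}$.

We begin by slowing the process near the boundary of a ball. Let $U=B_R$ and $\chi(x)=R^2-|x|^2$, and let $\hat X$ be the diffusion in $U$ with generator $\chi^2\mathcal G$. Direct calculation gives
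$$
\chi^2\mathcal G(\chi^{-1})\le C_0\chi^{-1},\qquad\chi^2\mathcal G(\chi^2)\le C_0\chi^2\qquad\text{on }U.
$$
The first inequality shows that $\hat X$ never reaches $\partial U$. The second gives $\mathbb E_x\chi^2(\hat X_t)\le e^{C_0t}\chi^2(x)$. Thus the resolvent $\mathcal R_\lambda h(x)=\int_0^\infty e^{-\lambda t}\mathbb E_xh(\hat X_t)\,dt$ satisfies
$$
|\lambda\mathcal R_\lambda h|\le C_h\chi^2\qquad\text{for }h\in C_c(U)\text{ and }\lambda\ge2C_0. \tag{3.7}
$$

Fix such a $\lambda$, let $f\in C_c^\infty(U)$, and put $u=\mathcal R_\lambda f$. On smaller balls increasing to $U$, solve $\lambda u_n-\chi^2\mathcal Gu_n=f$ with zero boundary values by (E1). Itô's formula for $W^{2,p}$ functions (Krylov, 1980, Theorem 2.10.1) identifies $u_n$ with the resolvent of the process killed on leaving the smaller ball. Hence $u_n\to u$ boundedly. By (E2), $u\in W^{2,p}_{\rm loc}(U)$ and
$$
\mathcal Gu=\chi^{-2}(\lambda u-f).
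$$
The right side is bounded by (3.7). Rescale (E2) to the ball about $x$ of radius $\chi(x)/(4R)$ and use the Sobolev embedding. Since $|u|\le C\chi^2$, this gives $|\nabla u(x)|\le C\chi(x)$.

Let $\omega$ be smooth, equal to zero on $(-\infty,1]$ and to one on $[2,\infty)$. Put $\omega_n=\omega(n\chi)$. The function $\mathcal G(\omega_nu)-\omega_n\mathcal Gu$ is supported in $\{1/n\le\chi\le2/n\}$. By the bounds on $u$ and $\nabla u$, it is bounded uniformly in $n$. Applying (2.2) to $\omega_nu$ and letting $n\to\infty$, we find
$$
\int_U\chi^{-2}f\,d\pi=\int_U\chi^{-2}\lambda\mathcal R_\lambda f\,d\pi. \tag{3.8}
$$

Let $0\le\varphi\in C_c^\infty(U)$. Take the supremum in (3.8) over smooth $f$ with $|f|\le\varphi$. Positivity of $\mathcal R_\lambda$ gives
$$
\int_U\chi^{-2}(\lambda\mathcal R_\lambda\varphi-\varphi)\,d|\pi|\ge0.
$$
By Dynkin's formula, $\lambda\mathcal R_\lambda\varphi-\varphi=\mathcal R_\lambda(\chi^2\mathcal G\varphi)$. Multiply the inequality by $\lambda$ and let $\lambda\to\infty$. For $h\in C_c(U)$ we have $\lambda\mathcal R_\lambda h\to h$ pointwise, and (3.7) provides domination. As $R$ is arbitrary,
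$$
\int\mathcal G\varphi\,d|\pi|\ge0\qquad\text{for all }0\le\varphi\in C_c^\infty(\mathbb R^d). \tag{3.9}
$$

Finally, take $0\le\zeta\in C_c^\infty(B_2)$ equal to one on $B_1$, and put $\zeta_n(x)=\zeta(x/n)$. By (2.3), $\int\mathcal G\zeta_n\,d|\pi|\to0$. For large $n$, (3.9) applies to $\|\varphi\|_\infty\zeta_n-\varphi$, so equality holds in (3.9). Every test function is a difference of two nonnegative ones, and the proposition follows. ∎

*Proof of Theorem 2.* By Propositions 3 and 4, both $\pi^\pm=(|\pi|\pm\pi)/2$ satisfy (2.2) and (2.3). By Theorem 1, each is zero or a multiple of a stationary distribution. They are mutually singular and there is at most one stationary distribution, so one of them vanishes. ∎

## 4. A counterexample at the threshold

This section proves Theorem 3. We choose $\Sigma$ so that the last inequality in (3.3) is almost an equality at every small scale. The growth of second derivatives is then so fast that a small forcing term cannot stop it.

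### 4.1. The coefficients

Let $a=1+\gamma$, let $N$ attain the maximum in (2.5), and write $Y=Y_N$. For small $x\ne0$, put $t=\log(1/|x|)$, $\theta=x/|x|$, and
$$
\beta(x)=\frac{a\kappa_d}{2t}\Big(1+\frac3{\log t}\Big)\tanh\big(tY(\theta)\big). \tag{4.1}
$$
Set $\beta(0)=0$. Multiply $\beta$ by a smooth cutoff equal to one near the origin, so that $|\beta|\le1/2$ and $\beta$ is supported in $B_1$. Define
$$
\Sigma=I+\beta N.
$$
Let $b$ be smooth, zero on $B_1$, and equal to $-d\,x/|x|$ for $|x|\ge2$.

We check that $\kappa(\Sigma)\le a\kappa_d$. Let $|x-y|\le\varepsilon$ and $T=\log(1/\varepsilon)$. If $|x|\le\varepsilon T^2$, then $\Sigma(x)=I+o(1)$, and both $|\beta(x)|$ and $|\beta(y)|$ are at most $(a\kappa_d+o(1))/(2T)$. Otherwise, the bound $|\nabla\beta(z)|\le C/|z|$ gives $|\beta(x)-\beta(y)|\le C/T^2$. This proves the assertion.

For $|x|\ge2$,
$$
\mathcal G|x|\le-1,\qquad\mathcal Ge^{|x|}\le-e^{|x|}. \tag{4.2}
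$$
The coefficients are bounded, so $X$ does not explode. The second inequality makes the time averages of its laws tight. By the Krylov–Bogoliubov argument, $X$ has a stationary distribution $\pi_0$, which is unique.

Since $0\le|y|-y\tanh(ty)\le C/t$, definitions (2.5) and (4.1) give
$$
d\int_SY(\theta)\beta(e^{-t}\theta)\,d\theta=\frac at\Big(1+\frac3{\log t}\Big)+O(t^{-2}). \tag{4.3}
$$

### 4.2. An obstruction to smooth approximation

Given $t_0$, write $t_k=t_0+k\ell$, $\rho_k=e^{-t_k}$ and $\alpha=(t_0^a\log^2t_0)^{-1}$. For $v\in W^{2,2}(B_{\rho_0})$, put $m_k=N:M(\rho_k)$ and $\Phi_k=\Phi(\rho_k)$, both computed from $v$.

**Proposition 5.** *Let $t_0$ be sufficiently large. If*
$$
m_0>1,\qquad\Phi_0<\frac1{\log^2t_0},\qquad|\Sigma:D^2v|\le\alpha\log^\gamma\frac1{|x|}\quad\text{a.e. on }B_{\rho_0}, \tag{4.4}
$$
*then $m_k\to\infty$. In particular, no smooth function satisfies (4.4).*

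*Proof.* We prove by induction that
$$
m_k\ge\alpha t_k^a\log^2t_k,\qquad\Phi_k\le\frac{m_k}{\log^2t_k}. \tag{4.5}
$$
This holds for $k=0$. The constants below do not depend on $k$ or $t_0$. Put $h=\Sigma:D^2v$. By (4.4) and (4.5),
$$
[h]_{\rho_k}\le C\alpha t_k^{a-1}\le\frac{Cm_k}{t_k\log^2t_k}.
$$
On $B_{\rho_k}$ we have $|\beta|\le C/t_k$ and
$$
\Delta v=h-\beta m_k-\beta\,(N:D^2v-m_k).
$$
Insert this into (3.2). Use (4.3) for the middle term and (3.3) for the other two. The result is
$$
\frac{m_{k+1}}{m_k}\ge1+\frac{a\ell}{t_k}+\frac{3a\ell}{t_k\log t_k}-\frac C{t_k\log^2t_k}.
$$
On the other hand,
$$
\frac{t_{k+1}^a\log^2t_{k+1}}{t_k^a\log^2t_k}=1+\frac{a\ell}{t_k}+\frac{2\ell}{t_k\log t_k}+O(t_k^{-2}).
$$
Since $3a>2$, the first inequality in (4.5) passes to $k+1$ when $t_0$ is large, and $m_{k+1}\ge m_k$. Moreover $[\Delta v]_{\rho_k}\le Cm_k/t_k$, so (3.1) gives
$$
\Phi_{k+1}\le m_k\Big(\frac1{4\log^2t_k}+\frac C{t_k}\Big)\le\frac{m_{k+1}}{\log^2t_{k+1}}.
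$$
This completes the induction. ∎

A Sobolev function satisfying (4.4) does exist. By (E1), solve $\Sigma:D^2z=-2\beta$ in $B_{2\rho_0}$ with zero boundary values. The solution belongs to $W^{2,p}$ for every finite $p$. The scale-invariant $L^2$ estimate for the Dirichlet Laplacian gives
$$
[D^2z]_{2\rho_0}\le C[\Delta z]_{2\rho_0}\le\frac C{t_0}\big(1+[D^2z]_{2\rho_0}\big).
$$
Thus $u_*(x)=x'Nx+z(x)$ satisfies $\Sigma:D^2u_*=0$, $m_0=2+O(1/t_0)$ and $\Phi_0=O(1/t_0)$. Fix $t_0$ so large that Proposition 5 applies and $u_*$ satisfies (4.4).

Let $u$ be the product of $u_*$ and a function in $C_c^\infty(B_{2\rho_0})$ that equals one on $B_{\rho_0}$. Then $\mathcal Gu$ vanishes on $B_{\rho_0}$. Since $u_*$ is smooth away from the origin, $\mathcal Gu\in C_c^\infty(\mathbb R^d)$.

Put $w(x)=\max\{1,\log(1/|x|)\}^\gamma$. The function $1/w$ extends continuously to the origin.

**Proposition 6.** *The function $\mathcal Gu/w$ is not in the uniform closure of $\{\mathcal Gv/w:v\in C_c^\infty(\mathbb R^d)\}$.*

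*Proof.* Suppose that there are $v_n\in C_c^\infty$ and $0<\varepsilon_n\to0$ such that $z_n=v_n-u$ satisfies $|\mathcal Gz_n|\le\varepsilon_nw$. By (4.2), $\mathcal G(\pm z_n-2\varepsilon_n|x|)>0$ on $\{|x|>2\}$. These two functions tend to $-\infty$ at infinity, so their maxima over $\{|x|\ge2\}$ are attained on $\partial B_2$. Therefore
$$
\operatorname{osc}_{B_4}z_n\le\operatorname{osc}_{B_2}z_n+8\varepsilon_n.
$$
Since $w\in L^d(B_4)$, combining this with (E3) gives $\operatorname{osc}_{B_4}z_n\le C\varepsilon_n$. Apply (E2) to $z_n-z_n(0)$ to obtain $D^2z_n\to0$ in $L^2(B_1)$.

Consequently, $v_n$ satisfies the two strict inequalities in (4.4) for large $n$. It also satisfies the third, because $|\Sigma:D^2v_n|=2|\mathcal Gz_n|\le2\varepsilon_nw$ on $B_{\rho_0}$. This contradicts Proposition 5. ∎

### 4.3. The signed solution

*Proof of Theorem 3.* By Proposition 6 and the Hahn–Banach theorem in $C_0(\mathbb R^d)$, some finite signed measure annihilates $\mathcal Gv/w$ for every $v\in C_c^\infty$, but not $\mathcal Gu/w$. Multiplying it by $1/w$, we obtain a finite signed solution $\nu$ of (2.2) with
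$$
\int w\,d|\nu|<\infty,\qquad\int\mathcal Gu\,d\nu\ne0.
$$

Test (2.2) with $\varepsilon^2\varphi(x/\varepsilon)$, where $\varphi\in C_c^\infty$ and $\Delta\varphi(0)\ne0$. Letting $\varepsilon\downarrow0$ shows that $\nu(\{0\})=0$. Away from the origin the coefficients are smooth, so $\nu$ has a density $g_\nu$ that is smooth there. In $B_1\setminus\{0\}$ it solves
$$
\operatorname{div}(\Sigma\nabla g_\nu+g_\nu\operatorname{div}\Sigma)=0,\qquad\text{with }|\operatorname{div}\Sigma(x)|\le C/|x|.
$$
Apply the local boundedness estimate on the ball about $x$ of radius $|x|/2$ (GT, Theorem 8.17, with the usual interpolation to the $L^1$ norm). It gives $|g_\nu(x)|\le C|x|^{-d}$ near the origin. Hence $\log^\gamma(e+|g_\nu|)\le Cw$ there, and $\nu$ is locally in $L\log^\gamma L$.

By case (c) of Proposition 3, $\pi_0$ is locally in $L^q$ for some $q>1$. Mollifying $u$ then shows that $\int\mathcal Gu\,d\pi_0=0$. It follows that
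$$
\nu_0=\nu-\nu(\mathbb R^d)\pi_0
$$
is a nonzero solution of total mass zero. For large $n$, the measure $\pi=\pi_0+n\nu_0$ has mass one and a nonzero negative part. It is locally in $L\log^\gamma L$.

Since $b$ and $\Sigma$ are bounded, cutting off and mollifying extends (2.2) to all $f\in C_b^2$. Finally, Theorem 2 rules out $\kappa(\Sigma)<a\kappa_d$, so $\kappa(\Sigma)=a\kappa_d$. ∎

## 5. Convergence of the finite element algorithm

Let $r>0$ be integrable on $\mathbb R^d$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathbb R^d,r\,dx)$. As in He and Dai (2011), assume that $|b|$ and $|\Sigma|$ belong to this space. The function $r$ is a *reference density* if $X$ has a stationary density $g$ with $\int g^2/r<\infty$.

Let $H$ be the closure of $\mathcal GC_c^\infty$. By cutoff and mollification, it is also the closure of $\mathcal GC_b^2$. Let $H_k\subset H$ be finite-dimensional subspaces such that $\operatorname{dist}(h,H_k)\to0$ for every $h\in H$. The finite element spaces in Proposition 3 of He and Dai are an example. With $c_k$ the projection of the constant $1$ onto $H_k$, the algorithm returns $q_kr$, where
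$$
q_k=\frac{1-c_k}{\|1-c_k\|^2}.
$$

**Proposition 7.** *Suppose that $r$ is locally bounded or that $\kappa(\Sigma)<\kappa_d$. If $r$ is a reference density, then $\|q_k-g/r\|\to0$ and $q_kr\to g$ in $L^1(\mathbb R^d)$. If it is not, then $\|1-c_k\|\to0$.*

*Proof.* Let $P$ be the projection onto $H^\perp$. The assumptions on $H_k$ give $1-c_k\to P1$.

For $h\in H^\perp$, the measure $hr\,dx$ satisfies (2.2). By the Cauchy–Schwarz inequality, it is finite and satisfies (2.3). It is locally in $L^2$ when $r$ is locally bounded. By Theorem 2(a) or (c), it is zero or a multiple of the stationary distribution. Thus $H^\perp=\{0\}$ if $r$ is not a reference density.

Otherwise $H^\perp$ is spanned by $g/r$. As $\langle1,g/r\rangle=1$, we have $P1=(g/r)/\|g/r\|^2$, and so $q_k\to g/r$. The Cauchy–Schwarz inequality gives convergence in $L^1$. ∎

Both many-server diffusion models of He and Dai have constant $\Sigma$, so the proposition applies to them. Its second assertion shows that an invalid choice of $r$ is detected by a quantity that the algorithm already computes.

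The hypothesis of Proposition 7 cannot be omitted. Take the example of Section 4 with $\gamma=0$, and let $g$ and $g_0$ be the densities of $\pi_0$ and $\nu_0$. By the strong maximum principle, $g>0$ away from the origin. Both
$$
r_1=g+|g_0|\qquad\text{and}\qquad r_2=r_1\big(1+\mathbf 1_{\{g_0>0\}}\big)
$$
are reference densities. For either choice, $g_0/r\in H^\perp$ and $\langle P1,g_0/r\rangle=\int g_0=0$. Hence the limit of $q_k$ is orthogonal to $g_0/r$. But $\langle g/r,g_0/r\rangle=\int gg_0/r$ takes different values for $r_1$ and $r_2$, so it is nonzero for at least one of them. With that reference density, the algorithm converges to a function other than $g$.

## 6. Concluding remarks

For nondegenerate diffusions with continuous coefficients, Theorems 2 and 3 give the exact trade-off between $\kappa(\Sigma)$ and the logarithmic integrability of the negative part. The thresholds are worst-case statements. We do not claim that the signed version of Theorem 1 fails for every $\Sigma$ with $\kappa(\Sigma)\ge\kappa_d$.

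The local singularity behind Theorem 3 can be seen explicitly if one gives up the sharp constant. With $t=\log(1/|x|)$ and $\theta=x/|x|$, put
$$
v=t^{-2}-3t^{-3}+3t^{-4},\qquad z=t^{-2}+(d-1)t^{-3},
$$
$$
\Sigma=I+(z/v-1)\theta\theta',\qquad g=|x|^{-d}\,v\,Y_N(\theta).
$$
For $b=0$ and small $x\neq0$, the adjoint equation reduces to $2z+3\dot z+\ddot z=2v-(d-1)\dot v$, where dots denote derivatives in $t$. This identity holds. The $Y_N$-component of a smooth test function vanishes to second order at the origin, so the boundary terms on $\partial B_{e^{-t}}$ are $O(t^{-2})$. Thus $g$ is an integrable solution across the origin, for a continuous $\Sigma$, and it lies in no $L^q$ with $q>1$.

Proposition 7 gives no rate of convergence and does not construct a reference density. He and Dai base their construction on a separate conjecture about Gaussian tails. Goldberg, Mukherjee and Li (2018) disproved the exponent in that conjecture, and it plays no role here.

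## Appendix

### Proof of Proposition 1

Let $Q=\mathcal T((\Delta u-c)\mathbf 1_{B_\rho})$. By (E4), $[Q]_\rho\le[\Delta u-c]_\rho$. The matrix $V=D^2u-M(\rho)-Q$ is harmonic in $B_\rho$. For $\tau<1/2$, the interior gradient estimate gives $|V-V(0)|\le C_1\tau[V]_\rho$ on $B_{\tau\rho}$. Therefore
$$
\Phi(\tau\rho)\le C_1\tau\big(\Phi(\rho)+[Q]_\rho\big)+\tau^{-d/2}[Q]_\rho.
$$
Choosing $C_1\tau\le1/4$ proves (3.1).

By density, it suffices to prove (3.2) for smooth $u$. On the sphere, $\nabla_SY_N=2(N\theta-Y_N\theta)$ and $\Delta_SY_N=-2dY_N$. Put $Z(s)=\int_Su(s\theta)Y_N(\theta)\,d\theta$, and let dots denote derivatives in $s$. The divergence theorem and integration by parts on $S$ give
$$
N:M(s)=\frac ds\int_S(N\theta)'\nabla u(s\theta)\,d\theta=d\Big(\frac{\dot Z}s+\frac{d\,Z}{s^2}\Big).
$$
Consequently,
$$
s\,N:\dot M(s)=d\Big(\ddot Z+\frac{d-1}s\dot Z-\frac{2d}{s^2}Z\Big)=d\int_SY_N(\theta)\Delta u(s\theta)\,d\theta.
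$$
Divide by $s$ and integrate from $\tau\rho$ to $\rho$. ∎

### Proof of Proposition 2

Let $K_1\subset U$ be a compact neighborhood of $K$. All estimates below are uniform in $x\in K_1$ and in small $\varepsilon$.

*Step 1: normalization.* Equation (3.4) can be written as $A:D^2u_\varepsilon=F$, where
$$
A=\Sigma-\delta\,\frac{D^2u_\varepsilon}{|D^2u_\varepsilon|}
$$
and $0/0=0$. Thus $|A-\Sigma|\le C/T$. Put $u(y)=u_\varepsilon(x+\Sigma(x)^{1/2}y)$, and transform $F$ in the same way. Then
$$
\Delta u=F-E:D^2u,\qquad E(y)=\Sigma(x)^{-1/2}A\big(x+\Sigma(x)^{1/2}y\big)\Sigma(x)^{-1/2}-I. \tag{A.1}
$$

Choose $a_0$ with $\kappa(\Sigma)/\kappa_d<a_0<a$. In (2.4), multiplying the distance by a constant changes the logarithm by a factor tending to one. Moving the normalizing point by a vanishing amount changes the matrix norm by a factor tending to one. Hence, for large $t_0$ and $t_0\le t\le T$,
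$$
|E(y)|\le\frac Ct,\qquad|E(y)-E(z)|\le\frac{a_0\kappa_d}t+\frac CT\qquad\text{for a.e. }y,z\in B_{e^{-t}}. \tag{A.2}
$$
Until $t_0$ is fixed in Step 2, the constants $C$ do not depend on it.

*Step 2: growth of averages.* Let $t_k=t_0+k\ell\le T$ and $\rho_k=e^{-t_k}$. Let $M_k^\circ$ be the traceless part of $M(\rho_k)$, and put
$$
m_k=|M_k^\circ|,\qquad\Phi_k=\Phi(\rho_k),\qquad\Psi_k=[D^2u-M_k^\circ]_{\rho_k}.
$$
By (A.1) and (A.2), $|\operatorname{tr}M(\rho_k)|\le C+C(m_k+\Psi_k)/t_k$. Since $\Psi_k\le\Phi_k+|\operatorname{tr}M(\rho_k)|$, for large $t_0$ we have
$$
\Psi_k\le2\Phi_k+C(1+m_k/t_k). \tag{A.3}
$$
Also $|F-F(0)|\le C\rho_k\le C/t_k$ on $B_{\rho_k}$. Taking $c=F(0)$ in (3.1) and increasing $t_0$ if necessary, we get
$$
\Phi_{k+1}\le\tfrac12\Phi_k+\frac{C(1+m_k)}{t_k}. \tag{A.4}
$$

Choose $N\in\mathcal N$ with $N:M(\rho_{k+1})=m_{k+1}$. Then $N:M(\rho_k)\le m_k$. In (3.2), write
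$$
\Delta u=F-E:M_k^\circ-E:(D^2u-M_k^\circ).
$$
By (A.2), the scalar function $E:M_k^\circ$ differs on $B_{\rho_k}$ from the midpoint of its essential range by at most
$$
\frac12\Big(\frac{a_0\kappa_d}{t_k}+\frac CT\Big)m_k.
$$
Since $\Lambda_{\rho_k}^N$ annihilates constants, we may apply the last bound in (3.3) to this difference. We apply the middle bound in (3.3) to $F-F(0)$ and to $E:(D^2u-M_k^\circ)$. Together with (A.3), this gives
$$
m_{k+1}\le\Big(1+\frac{a_0\ell}{t_k}+\frac C{t_k^2}+\frac CT\Big)m_k+\frac{C(1+\Phi_k)}{t_k}. \tag{A.5}
$$

For $0<\mu<1$ and $\mu_0>0$, put $y_k=m_k+\mu\Phi_k+\mu_0$. By (A.4) and (A.5),
$$
y_{k+1}\le\Big(1+\frac{a_0\ell+C\mu+C/t_k}{t_k}+\frac CT\Big)m_k+\Big(\frac\mu2+\frac C{t_k}\Big)\Phi_k+\mu_0+\frac C{t_k}.
$$
Choose $\mu$ with $C\mu\le(a-a_0)\ell/2$, and take $\mu_0\ge C/(a\ell)$. Then fix $t_0$ sufficiently large. We obtain
$$
y_{k+1}\le\Big(1+\frac{a\ell}{t_k}+\frac CT\Big)y_k.
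$$
By (3.5), $y_0$ is bounded. There are at most $T/\ell$ steps, and $\sum_{j<k}\ell/t_j\le\log t_k+C$. Hence $y_k\le Ct_k^a$. Using (A.3) and comparing intermediate radii with the $\rho_k$, we conclude that
$$
[D^2u]_{e^{-t}}\le Ct^a\qquad\text{for }t_0\le t\le T. \tag{A.6}
$$
In the original coordinates, the ball about $x$ of radius $\varepsilon$ lies in $x+\Sigma(x)^{1/2}B_{C\varepsilon}$ for some $C\ge1$. Thus (A.6) gives $h_\varepsilon(x)\le CT^a$, which is the first assertion.

*Step 3: the $L^s$ bound.* Let $a\ge1$, and let $c>0$ be a small constant. Suppose that $\max\{2,ct_0\}\le s\le cT$, and take $t=s/c$. Rescale $B_{e^{-t}}$ to $B_1$ in the way that preserves the values of $D^2u$. By (A.2), $|E|\le Cc/s$ on $B_1$. Fix $c$ so small that $C_ds\|E\|_{L^\infty(B_1)}\le2^{-d}$, where $C_d$ is the constant in (E4).

First we check that $D^2u\in L^s_{\rm loc}(B_1)$. For $\zeta\in C_c^\infty(B_1)$, put $f=\Delta(\zeta u)$. Because $u\in C^1$, equation (A.1) shows that $f+\mathbf 1_{B_1}E:\mathcal Tf$ is bounded and compactly supported. The Neumann series that recovers $f$ from this function converges in both $L^2$ and $L^s$. Thus $f\in L^s$, and $D^2(\zeta u)=\mathcal Tf\in L^s$.

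Put $\sigma_j=3/4-2^{-j-2}$ and $J_j=\|D^2u\|_{L^s(B_{\sigma_j})}$. The matrix $D^2u-\mathcal T(\mathbf 1_{B_{\sigma_{j+1}}}\Delta u)$ is harmonic in $B_{\sigma_{j+1}}$. By (E4) and (A.6), its $L^2$ norm on that ball is at most $Ct^a$. It is therefore bounded by $C2^{jd/2}t^a$ on $B_{\sigma_j}$. Using (E4) and (A.1) once more,
$$
J_j\le2^{-d}J_{j+1}+Cs+C2^{jd/2}t^a.
$$
The sequence $J_j$ is bounded, so iteration gives $J_0\le C(s+t^a)\le Cs^a$, with $C$ independent of $s$.

In the original coordinates, the mean of $|D^2u_\varepsilon|^s$ over a ball about $x$ of radius comparable to $e^{-t}$ is thus at most $(Cs^a)^s$. Covering $K_1$ by $O(e^{dt})$ such balls yields $\|D^2u_\varepsilon\|_{L^s(K_1)}\le Cs^a$. Young's inequality then gives $\|h_\varepsilon\|_{L^s(K)}\le Cs^a$.

Smaller values of $s\ge2$ are covered by Hölder's inequality, and values $s>cT$ by the first assertion. Together these bounds give $\|h_\varepsilon\|_{L^s(K)}\le C\min(s,T)^a$ for all $s\ge2$. ∎

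## References

Bogachev, V. I., Krylov, N. V., Röckner, M. and Shaposhnikov, S. V. (2015). *Fokker–Planck–Kolmogorov Equations.* American Mathematical Society.

Bogachev, V. I., Röckner, M. and Shaposhnikov, S. V. (2021). On the Ambrosio–Figalli–Trevisan superposition principle for probability solutions to Fokker–Planck–Kolmogorov equations. *J. Dynam. Differential Equations* **33**. arXiv:1903.10834.

Bogachev, V. I., Röckner, M. and Shaposhnikov, S. V. (2023). Zvonkin's transform and the regularity of solutions to double divergence form elliptic equations. *Comm. Partial Differential Equations* **48**. arXiv:2203.01000.

Bogachev, V. I. and Shaposhnikov, S. V. (2017). Integrability and continuity of solutions to double divergence form equations. *Ann. Mat. Pura Appl.* **196**.

Brezis, H. (2008). On a conjecture of J. Serrin. *Rend. Lincei Mat. Appl.* **19**.

Campanato, S. (1965). Equazioni ellittiche del II° ordine e spazi $\mathcal L^{(2,\lambda)}$. *Ann. Mat. Pura Appl.* **69**.

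Da Prato, G. and Zabczyk, J. (1996). *Ergodicity for Infinite Dimensional Systems.* Cambridge University Press.

Dai, J. G. and Dieker, A. B. (2011). Nonnegativity of solutions to the basic adjoint relationship for some diffusion processes. *Queueing Syst.* **68**.

Dai, J. G. and Harrison, J. M. (1992). Reflected Brownian motion in an orthant: Numerical methods for steady-state analysis. *Ann. Appl. Probab.* **2**.

Dong, H., Escauriaza, L. and Kim, S. (2018). On $C^1$, $C^2$, and weak type-(1,1) estimates for linear elliptic operators: Part II. *Math. Ann.* **370**. arXiv:1704.01520.

Echeverría, P. (1982). A criterion for invariant measures of Markov processes. *Z. Wahrsch. Verw. Gebiete* **61**.

Escauriaza, L. and Montaner, S. (2017). Some remarks on the $L^p$ regularity of second derivatives of solutions to non-divergence elliptic equations and the Dini condition. *Rend. Lincei Mat. Appl.* **28**. arXiv:1606.05577.

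Ethier, S. N. and Kurtz, T. G. (1986). *Markov Processes: Characterization and Convergence.* Wiley.

Gilbarg, D. and Trudinger, N. S. (2001). *Elliptic Partial Differential Equations of Second Order.* Springer.

Goldberg, D. A., Mukherjee, D. and Li, Y. (2018). Large deviations analysis for the $M/H_2/n+M$ queue in the Halfin–Whitt regime. arXiv:1803.01082.

He, S. and Dai, J. G. (2011). Many-server queues with customer abandonment: Numerical analysis of their diffusion models. arXiv:1104.0347.

Jin, T., Maz'ya, V. and Van Schaftingen, J. (2009). Pathological solutions to elliptic problems in divergence form with continuous coefficients. *C. R. Math. Acad. Sci. Paris* **347**. arXiv:0904.1674.

Krylov, N. V. (1980). *Controlled Diffusion Processes.* Springer.

Krylov, N. V. (2000). On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. *Probab. Theory Related Fields* **117**.

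Lu, Y. and Zhu, Y. (2026). An AI-assisted solution to the signed BAR conjecture: Uniqueness in the Harrison–Reiman class and a completely-$\mathcal S$ class obstruction. arXiv:2607.03639.

Maz'ya, V. and McOwen, R. (2007). Asymptotics for solutions of elliptic equations in double divergence form. *Comm. Partial Differential Equations* **32**.

Sjögren, P. (1975). Harmonic spaces associated with adjoints of linear elliptic operators. *Ann. Inst. Fourier* **25**.

Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press.

Stroock, D. W. and Varadhan, S. R. S. (1979). *Multidimensional Diffusion Processes.* Springer.
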